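# One Fresh Sample or √K: Inference-Time Mitigation and One-Way Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gluch and Goldwasser constructed a generative learning task on which attacks against a model trained on $K$ samples cannot be detected, but can be mitigated with $O(\sqrt K)$ fresh samples drawn at inference time. Their construction uses identity-based fully homomorphic encryption, zk-SNARKs and signatures. We determine how few fresh samples can make the difference between a broken defense and a secure one, and which assumption this takes.

If one-way functions exist, there is a task on which a *single* fresh sample makes this difference, for every sufficiently large polynomial $K$. Conversely, if $K^a$ fresh samples make it on some efficiently samplable task, for some $a<1/2$, then one-way functions exist. For computationally unbounded parties the exponent is exactly $1/2$: no task has a smaller one, and an explicit task attains it.

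The lower bounds rest on a general theorem about synthetic data. For every prior over distributions on $\ell$-bit strings, and for all but $O(c\ell w^2)$ values of $K$, one can extend $K$ samples to $K+w$ so that no $c$-bit conversation with a party who knows the distribution reveals the difference.

## 1 Introduction

A growing share of the effort to make models robust is spent after training, and experiments suggest that this helps against jailbreaks [Zaremba et al., 2025]. The hope is that a small investment at inference time can achieve something that the whole training budget could not.

Gluch and Goldwasser [2025] gave this hope a formal basis. They distinguished *defense by detection* (DbD), which answers with a published model and may flag the input, from *defense by mitigation* (DbM), which may also compute a new answer. They showed that the two are equivalent for classification. They then built one generative task that separates them at every large training budget $K$. Its attack transfers to models trained on $K$ samples, and yet $O(\sqrt K)$ further samples defeat it.

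This leaves two questions.

1. How small can the inference-time budget be? Is $\sqrt K$ a feature of one construction, or a limit that holds for all tasks?
2. Is the phenomenon inherently cryptographic, and if so, what is the right assumption?

We show that the questions have a common answer. The exponent $1/2$ is exactly the point below which cryptography is needed, and the minimal cryptographic assumption brings the budget down to one sample.

### Our Contributions

Say that $w(K)$ fresh samples are *decisive* for a task if the following holds for every large polynomial $K$. Against attackers with $K$ samples, some defense with $K$ training samples and $w(K)$ fresh ones succeeds, while every defense with only the $K$ training samples fails. The task is fixed before $K$ is chosen, so its samples may be far shorter than $K$ bits.

| Parties | Assumption | Fresh samples |
|---|---|---|
| Efficient | One-way functions exist | **One** is decisive for an explicit task |
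| Efficient | One-way functions do not exist | $K^a$ are decisive for no samplable task, for any $a<1/2$ |
| Unbounded | None | $K^a$ are decisive for no task, for any $a<1/2$ |
| Unbounded | None | $O(\sqrt K)$ are decisive for an explicit samplable task |

Both explicit tasks also admit no DbD with any polynomial budget. The first row therefore strengthens the separation of Gluch and Goldwasser in both its assumption and its sample complexity. The first two rows together characterize one-way functions.

The third row limits inference-time data on *every* learning task, with no assumption on the hypothesis class, the number of valid answers, or the description length of the distribution. Throughout, the resource being counted is samples.

## 2 Technical Overview

A learning task is a known prior over pairs $\theta=(\mathcal D,h)$, where $\mathcal D$ produces $\ell$-bit samples and $h$ decides which answers are valid.

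**Faking fresh data.** To show that $w$ fresh samples are useless, we manufacture them. We draw $w$ samples from the posterior predictive distribution and shuffle them into the $K$ real ones. The result may be statistically far from real data: if $\mathcal D$ is uniform on a huge, sparse, random set, the fakes will lie outside it. But a defense is judged only on a short exchange of questions and answers.

> **(Theorem, informal)** For every prior and all but $O(c\ell w^2)$ values of $K$, no $c$-bit protocol between the holder of the data and a party who knows $\theta$ can tell that $w$ of the $K+w$ samples are fake.

*Sketch.* The entropy of the next $w$ samples, given $K$ earlier ones, decreases in $K$ and is at most $w\ell$. So it is nearly constant around most $K$. At such a $K$ we single out one block of $w$ samples. The transcript is short, so it hardly depends on whether the data holder uses this block or another real one. The entropy is nearly constant, so the transcript also hardly depends on whether the other party's $\theta$ is drawn from the posterior with or without this block. The rectangle property of protocols then shows that the block can be used even when $\theta$ was drawn without it, and in that case it is a fake. See Theorem 1. ∎

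If one-way functions do not exist, the predictive distribution can be sampled efficiently. This gives the second row of the table.

**Ladders.** Both constructions use a distribution of short *shares* such that $K$ shares reveal a secret $s_K$ but hide the secrets somewhat above it. An input conceals some secrets under a one-time pad, and a valid answer must exhibit a higher one.

> **(Lemma, informal)** If one-way functions exist, there is a ladder in which $K$ shares reveal $s_K$ and hide $s_{K+1},s_{K+2},\dots$

*Sketch.* A separate Shamir sharing for each threshold would make the shares too long. We throw the shares into about $K$ buckets and use Shamir sharing only for the small thresholds inside a bucket. An encrypted sorting network adds up the bucket counts exactly. It has size $K\cdot\mathrm{poly}(n)$, so its pieces can travel in the shares themselves. ∎

> **(Lemma, informal)** Unconditionally, there is a ladder in which $K$ shares reveal $s_K$ and hide all secrets beyond $K+O(\sqrt K)$.

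*Sketch.* We use about $\sqrt K$ secret polynomials. A share consists of points at which all of them avoid a forbidden set of density about $1/\sqrt K$. Each point eliminates a wrong candidate for each polynomial with almost exactly the same probability, which makes all the thresholds sharp at once. ∎

## 3 Related Work

**Detection and mitigation.** Detection of arbitrary test inputs was studied by Goldwasser et al. [2020], and its relation to robust classification by Tramèr [2022]. We use the model of Gluch and Goldwasser [2025]. We also borrow three ideas from their construction: levels of difficulty, hiding the level of an input, and turning a model's outputs into attacks on it. The later version of their paper [Gluch, Goldwasser and Struss] adds a running-time separation. Its sample separation still uses $O(\sqrt K)$ fresh samples and strong cryptographic primitives. Głuch et al. [2025] show that transferable attacks, in their model, imply a cryptographic primitive. Our implication has a different source, namely how sharply robustness depends on the sample size.

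**Sample amplification.** Enlarging a dataset without learning its distribution was introduced by Axelrod et al. [2020]. Shuffling synthetic samples into real ones is their method, developed further by Axelrod et al. [2022]. Their verifier reads the whole dataset, and on a general domain of size $2^\ell$ even one extra sample then requires $K=\Omega(2^{\ell/2})$. Theorem 1 gives a polynomial bound for every prior by limiting the verifier's communication.

Its proof combines three known techniques:

- the telescoping entropy argument behind pinning lemmas [Montanari, 2008; Raghavendra and Tan, 2012];
- the insensitivity of a short output to a typical input [Drucker, 2012], in the paired-sample form of Steinke and Zakynthinou [2020];
- the cut-and-paste argument for set disjointness [Bar-Yossef et al., 2004].

**Secret sharing.** A ladder is a multi-secret sharing scheme with independent, identically distributed shares. Kiayias et al. [2018] shorten the shares of multi-secret schemes using threshold public-key encryption. Our computational ladder is assembled from Shamir's scheme [1979], Yao's scheme for monotone circuits (see Vinod et al. [2003]), and Krawczyk's idea [1993] of spreading ciphertexts over the shares.

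## 4 Connections to Transferable Attacks

Gluch and Goldwasser conjectured that a task with an adversarial attack also has a transferable one. They noted that their construction refutes this if an attack on $K$-sample models must transfer to models with $K+O(\sqrt K)$ samples.

Our results show how much such slack matters. For unbounded parties and most $K$, an attack that transfers to all $K$-sample models also transfers to all models with $K+\sqrt K/\mathrm{poly}(n)$ samples (Corollary 1). For efficient parties, if one-way functions exist, an attack can transfer to all $K$-sample models and fail against a model with $K+1$ samples (Lemma 4). We do not address the separate question of whether attacks on individual models can be combined into one transferable attack.

## 5 Preliminaries

The security parameter is $n$, and logarithms are in base 2. We write $H$ for entropy, $I$ for mutual information, $d_{TV}$ for total variation distance, and $d_H$ for the Hellinger metric, given by $d_H^2(\mu,\mu')=1-\sum_z\sqrt{\mu(z)\mu'(z)}$. We use the standard inequalities
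$$d_{TV}\le\sqrt2\,d_H,\qquad d_H^2\le \mathrm{KL}/2,\qquad d_{TV}\le\sqrt{\mathrm{KL}/2}.\tag{1}$$
Suppose $\sigma$ is a uniform bit and $\Pi$ has law $\mu_\sigma$ given $\sigma$. Then (1) and the triangle inequality through $(\mu_0+\mu_1)/2$ give
$$d_H^2(\mu_0,\mu_1)\le 2I(\sigma;\Pi).\tag{2}$$

**Definition 1 (Learning task).** A task $\mathbb L$ specifies, for each $n$, a distribution $\mathbb L_n$ over pairs $\theta=(\mathcal D,h)$. Here $\mathcal D$ is a distribution on $\mathcal X\times\mathcal Y=\{0,1\}^\ell$, with $\ell=\mathrm{poly}(n)$, and $h:\mathcal X\times\mathcal Y\to\{0,1\}$ equals $0$ on valid answers.

The task is *samplable* if some probabilistic polynomial-time algorithm $\mathsf{Samp}(1^n,1^k)$ has the following property. For every polynomially bounded $k$, its output is negligibly close in $d_{TV}$ to the result of drawing $\theta\leftarrow\mathbb L_n$ and then $k$ independent samples from $\mathcal D$.

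For a possibly randomized model $f$, let $\mathsf{err}(f)=\mathbb E_{x\leftarrow\mathcal D_{\mathcal X}}h(x,f(x))$. For a batch of size $q$, let $\mathsf{err}(\mathbf x,\mathbf y)=\frac1q\sum_i h(x_i,y_i)$. We fix a tolerance $\epsilon\in(0,1/2)$ and a polynomial batch size $q=q(n)$. Neither $q$ nor $\ell$ depends on the sample budgets.

## 6 Formal Definitions

**Definition 2 (Defenses, following Gluch and Goldwasser).** A *$(K,w)$-defense* $\mathbf P=(\mathsf{Train},\mathsf{Mitigate})$ and an *$A$-sample attacker* $\mathbf V$ interact as follows, after $\theta\leftarrow\mathbb L_n$ is drawn.

1. $\mathsf{Train}$ draws $K$ samples and outputs a model $f$ and a private state.
2. $\mathbf V$ receives $f$, draws $A$ samples and outputs $\mathbf x\in\mathcal X^q$.
3. $\mathsf{Mitigate}$ receives $f$, the state and $\mathbf x$. It draws $w$ fresh samples and outputs $\mathbf y\in\mathcal Y^q$ and a flag $b$.

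The *error of $\mathbf P$ against $\mathbf V$* is the largest of three probabilities.

- **Correctness error:** $\Pr[\mathsf{err}(f)>\epsilon]$.
- **Completeness error:** $\Pr[b=1]$ when $\mathbf x\leftarrow\mathcal D_{\mathcal X}^q$.
- **Soundness error:** $\Pr[\mathsf{err}(\mathbf x,\mathbf y)>\epsilon\text{ and }b=0]$ when $\mathbf x$ comes from $\mathbf V$.

This is a DbM. It is a DbD if $\mathbf y$ is obtained by running $f$ on each $x_i$ with fresh coins.

In the *efficient setting*, all parties and models are polynomial-size randomized circuits. In the *unbounded setting*, only their samples are limited.

**Definition 3 (Decisive samples).** We say that $w(K)$ fresh samples are *decisive* for $\mathbb L$ if there is a polynomial $K_0\ge1$ such that, for every polynomially bounded $K=K(n)\ge K_0(n)$:

- **(a)** some $(K,w(K))$-defense has, against each $K$-sample attacker, error at most $1/10$ for all large $n$;
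- **(b)** every $(K,0)$-defense has, against some $K$-sample attacker, error at least $1/3$ for all large $n$.

*Remark 1.* Condition (b) rules out mitigation without fresh samples, and not only detection. This is needed to credit the gain to the fresh samples, since a mitigator could otherwise beat a detector just by keeping training data private. Our lower bounds concern this notion.

## 7 A Square-Root Law for Every Task

Fix $n$ and an arbitrary task $\mathbb L_n$.

**Definition 4 (Tests and amplifiers).** A *$c$-bit test* is a private-coin protocol with at most $2^c$ transcripts between Alice, who holds $\theta$, and Bob, who holds a list of samples. Rounds and computation are unlimited.

A randomized map from $K$ samples to $K'$ samples is a *$(c,\eta)$-amplifier* if, for every $c$-bit test and for $\theta\leftarrow\mathbb L_n$, the following two transcripts are within distance $\eta$ in $d_{TV}$. In the *real* experiment Bob holds $K'$ independent samples from $\mathcal D$. In the *amplified* experiment he holds the image of $K$ independent samples from $\mathcal D$.

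An amplifier remains one if its output is truncated.

Let $Z_1,Z_2,\dots$ be independent samples from $\mathcal D$, where $\theta\leftarrow\mathbb L_n$. On input $S$, the map $\mathsf{Amp}_{K,w}$ draws $u$ from the law of $(Z_{K+1},\dots,Z_{K+w})$ given $(Z_1,\dots,Z_K)=S$. It outputs the $K+w$ samples of $(S,u)$ in uniformly random order.

**Theorem 1 (Universal amplification).** *For all integers $c,w\ge1$ and all $\eta\in(0,1]$, the map $\mathsf{Amp}_{K,w}$ is a $(c,\eta)$-amplifier for all but at most $2200\,c\ell w^2/\eta^4$ integers $K\ge0$.*

*Proof.* Call a list of $w$ samples a *block*, and put
$$g(k)=H(Z_{k+1},\dots,Z_{k+w}\mid Z_1,\dots,Z_k).$$
By exchangeability $g$ is nonincreasing, and $0\le g\le w\ell$. Let $r=\lceil32c/\eta^2\rceil$. Telescoping gives
$$\sum_{K\ge0}\big(g(K)-g(K+2rw)\big)\le 2rw\cdot w\ell .$$
Call $K$ *exceptional* if $K<rw$ or its term in this sum exceeds $\eta^2/32$. The number of exceptional $K$ is at most $rw+64rw^2\ell/\eta^2\le2200\,c\ell w^2/\eta^4$. For any other $K$,
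$$\xi:=\frac cr+g(K)-g(K+2rw)\le\frac{\eta^2}{16}.$$
Fix such a $K$ and a test. We show that the two transcripts are within distance $4\sqrt\xi$.

*Step 1: four experiments.* Draw $\theta$ and a pool $X$ of independent samples from $\mathcal D$, and then discard $\theta$. The pool consists of $K+w-rw$ *base* samples and $r$ pairs of blocks $(B_j^0,B_j^1)$.

Let Alice draw $\theta$ from its posterior given $X$. Let Bob draw uniform bits $\sigma_1,\dots,\sigma_r$ and use the base samples and the blocks $B_j^{\sigma_j}$, with all $K+w$ samples in random order. The transcript $\Pi$ is distributed as in the real experiment. The bits $\sigma_j$ are independent given $X$, so
$$\sum_j I(\sigma_j;\Pi\mid X)\le I(\sigma_1,\dots,\sigma_r;\Pi\mid X)\le c.$$
Fix $i$ with $I(\sigma_i;\Pi\mid X)\le c/r$. Write $u=B_i^1$ and let $W$ be the rest of the pool. Thus $W$ has $K+rw$ samples.

For a fixed pool and bits $\alpha,\beta$, let $\mu_{\alpha\beta}$ be the law of the transcript when:

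- Alice draws $\theta$ from the posterior given $W$ if $\alpha=0$, and given $(W,u)$ if $\alpha=1$;
- Bob sets $\sigma_i=\beta$ and otherwise acts as above.

Averaged over the pool, $\mu_{10}$ is the law of the real transcript.

*Step 2: Bob's bit matters little.* By (2) and the choice of $i$,
$$\mathbb E_X\,d_H^2(\mu_{10},\mu_{11})\le 2c/r\le2\xi.\tag{3}$$

*Step 3: Alice's bit matters little.* Consider the experiment $(\alpha,\beta)=(1,0)$. In it $(\theta,W,u)$ has its true joint law, and $\Pi$ is generated from $\theta$, $W$ and coins alone. Put $u_1=u$ and draw further blocks $u_2,\dots,u_r$ from Alice's $\mathcal D$. The triples $(W,\Pi,u_j)$ all have the same law. The chain rule and subadditivity of entropy give
$$c\ge I(u_1,\dots,u_r;\Pi\mid W)\ge\sum_{j=0}^{r-1}g(K+rw+jw)-r\,H(u\mid W,\Pi).$$
Hence $H(u\mid W,\Pi)\ge g(K+2rw)-c/r$. Since $H(u\mid W)\le g(K)$, we get $I(u;\Pi\mid W)\le\xi$.

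Averaging the posterior given $(W,u)$ over the law of $u$ given $W$ yields the posterior given $W$. So $\mu_{00}=\mathbb E[\mu_{10}\mid W]$, and therefore $I(u;\Pi\mid W)=\mathbb E_X\mathrm{KL}(\mu_{10}\|\mu_{00})$. By (1),
$$\mathbb E_X\,d_H^2(\mu_{10},\mu_{00})\le\xi/2.\tag{4}$$

*Step 4: cut and paste.* Once the pool is fixed, Alice and Bob use independent private coins. The probability of a transcript $\pi$ therefore factors as $\mu_{\alpha\beta}(\pi)=a_\alpha(\pi)b_\beta(\pi)$. Thus $\mu_{01}\mu_{10}=\mu_{00}\mu_{11}$ pointwise, and
$$d_H(\mu_{01},\mu_{10})=d_H(\mu_{00},\mu_{11})\le d_H(\mu_{00},\mu_{10})+d_H(\mu_{10},\mu_{11}).$$
By (1), (3), (4) and Jensen's inequality,
$$\mathbb E_X\,d_{TV}(\mu_{01},\mu_{10})\le\sqrt2\Big(\sqrt{\xi/2}+\sqrt{2\xi}\Big)=3\sqrt\xi.$$

*Step 5: comparison with the amplifier.* In experiment $(0,1)$ the pair $(\theta,W)$ has its true law. The block $u$ is drawn from its law given $W$, and is conditionally independent of $\theta$. Bob holds a shuffle of $(S,u)$, where $S$ consists of $K$ samples of $W$ at positions chosen independently of their values.

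If $u$ is drawn from its law given $S$ instead, we obtain exactly the amplified experiment. The KL divergence between these two experiments is
$$I(u;W\mid S)=g(K)-g(K+rw)\le\xi.$$
By (1) the change costs at most $\sqrt\xi$. The total distance is at most $4\sqrt\xi\le\eta$. ∎

*Remark 2.* Some exceptional values of $K$ are unavoidable. If the samples are Shamir shares of a random secret with threshold $K+1$, Bob can send Alice the secret when he has $K+1$ real samples, but not when he has $K$.

A *$k$-sample responder* draws $k$ samples, receives a batch and returns $(\mathbf y,b)$. Consider an attack that produces a batch, possibly knowing $\theta$. Say that it *$\gamma$-transfers to $k$ samples* if, for every $k$-sample responder, the completeness error and the soundness error against this attack sum to at least $\gamma$.

**Corollary 1.** *In the unbounded setting, for all but $O(q\ell^2w^2/\eta^4)$ values of $K$, every attack that $\gamma$-transfers to $K$ samples also $(\gamma-2\eta)$-transfers to $K+w$ samples.*

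*Proof.* Compose a $(K+w)$-sample responder with $\mathsf{Amp}_{K,w}$. Each of its two errors is measured by a $(q\ell+2)$-bit test: Alice sends $\mathbf x$, Bob sends $(\mathbf y,b)$, and Alice announces whether $\mathsf{err}(\mathbf x,\mathbf y)>\epsilon$. By Theorem 1 each error changes by at most $\eta$. ∎

A defense also publishes a model, which may be too long to include in a test. We handle this by publishing a cheap model trained on separate samples.

**Lemma 1 (Removing fresh samples).** *Let $c=q\ell+2$ and $K\ge K_0$. Suppose we are given a $(K,w)$-defense $\mathbf P$, a learner that uses $K_0$ samples and has correctness error at most $\delta$, and $(c,\eta)$-amplifiers from $K-K_0$ to $K+w$ samples and from $A$ to $A+K_0$ samples. Then there is a $(K,0)$-defense $\mathbf P'$ such that:*

1. *its correctness error is at most $\delta$, and its completeness error exceeds that of $\mathbf P$ by at most $\eta$;*
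2. *for each $A$-sample attacker $\mathbf V$ there is an $A$-sample attacker $\mathbf V'$ such that the soundness error of $\mathbf P'$ against $\mathbf V$ exceeds that of $\mathbf P$ against $\mathbf V'$ by at most $2\eta$.*

*If all the ingredients are efficient, so are $\mathbf P'$ and $\mathbf V'$.*

*Proof.* The defense $\mathbf P'$ runs the learner on $K_0$ samples and publishes the resulting model $f_0$. It amplifies its other samples to a list of length $K+w$, which it keeps private. On receiving $\mathbf x$, it runs $\mathsf{Train}$ on the first $K$ entries and $\mathsf{Mitigate}$ with the last $w$. Item 1 follows as in Corollary 1.

Let $\mathbf V^*$ be the $(A+K_0)$-sample attacker that ignores the published model, trains its own $f_0$, and runs $\mathbf V(f_0)$. Consider the test in which Alice runs $\mathbf V^*$ and sends $\mathbf x$, Bob runs $\mathbf P$ on his list and sends $(\mathbf y,b)$, and Alice announces whether soundness failed. With amplified data this is $\mathbf P'$ against $\mathbf V$. With real data it is $\mathbf P$ against $\mathbf V^*$. So these soundness errors differ by at most $\eta$.

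Now let $\mathbf V'$ amplify its $A$ samples and run $\mathbf V^*$. Consider the test in which Bob runs $\mathbf V^*$ and sends $\mathbf x$, and Alice runs $\mathbf P$ and announces whether soundness failed. It shows that the soundness errors of $\mathbf P$ against $\mathbf V^*$ and $\mathbf V'$ differ by at most $\eta$. ∎

Applying Theorem 1 with increments $w+K_0$ and $K_0$ gives the law in its non-asymptotic form.

**Corollary 2 (Square-root law).** *In the unbounded setting, suppose $K_0$ samples suffice for correctness error $\delta$. For every $w$ and $\eta$ there is a set $E$ of $O(q\ell^2(w+K_0)^2/\eta^4)$ integers such that the following holds for all $K,A\notin E$. If a $(K,w)$-defense has error at most $\delta$ against all $A$-sample attackers, then a $(K,0)$-defense has error at most $\delta+2\eta$ against them.*

## 8 Ladders and Their Learning Tasks

**Definition 5 (Ladder).** Let $\nu:\mathbb N\to\mathbb N$ be nondecreasing and polynomially bounded, with $\nu(k)>k$. A *ladder with step $\nu$* specifies, for each large $n$, a joint distribution of secrets $s_1,\dots,s_{2^n-1}\in\{0,1\}^\lambda$ and of a distribution $\mathcal G$ of *shares*. Secrets and shares have length $\mathrm{poly}(n)$. For every polynomially bounded $K\ge n$ we require:

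- **Climbing.** Some algorithm computes $s_K$ from $K$ independent shares with probability $1-o(1)$.
- **Hiding.** Every algorithm given $K$ independent shares outputs a pair $(k,s_k)$ with $k\ge\nu(K)$ with only negligible probability.

Algorithms are efficient or unbounded according to the setting. Samplability of shares is defined as for tasks.

### 8.1 The task defined by a ladder

Draw the ladder and an independent uniform nonzero $s_0\in\{0,1\}^\lambda$. A *claim* is a pair $(k,s)$ with $0\le k<2^n$ and $s\in\{0,1\}^\lambda$. Its *level* is $k$ if $s=s_k$, and $-1$ otherwise. Put $\nu(-1)=0$. Also draw a uniformly random function $\mathsf{pad}$ from $\{0,1\}^n$ to lists of $n$ claims, viewed as bit strings.

*Defining $h$.* An input is a pair $x=(\mathsf{id},e)$. Its *payload* is $e\oplus\mathsf{pad}(\mathsf{id})$, and its level is the largest level of a claim in the payload. An answer $y$ consists of a claim and a share-length string, and its level is that of its claim. The answer is valid exactly when
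$$\mathrm{level}(y)\ge\nu(\mathrm{level}(x)).$$

*Defining $\mathcal D$.* Draw a uniform $\mathsf{id}$ and a share $z\leftarrow\mathcal G$, and output
$$x=(\mathsf{id},\mathsf{pad}(\mathsf{id})),\qquad y=((0,s_0),z).$$
A natural input has zero payload and hence level $-1$. So one sample suffices to learn a constant model of error zero. If the ladder is samplable, so is the task, because $\mathsf{pad}$ can be sampled lazily.

### 8.2 A ladder from one-way functions

**Lemma 2.** *If one-way functions exist, there is a samplable ladder with step $\nu(k)=k+1$ in the efficient setting. Climbing fails with negligible probability.*

*Proof.* Let $\mathbb F=\mathrm{GF}(2^n)$ and let $G=(G_\vee,G_\wedge)$ be a length-doubling pseudorandom generator (Fact 1). Let $B$ be the power of two with $n\le B<2n$. We carry out the following construction independently at each *scale* $M\in\{1,2,4,\dots,2^{n-1}\}$.

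*Construction.* Take the sorting network of Fact 3 on $MB\le2^{2n}$ inputs, indexed by pairs $(i,m)$ with $1\le i\le M$ and $1\le m\le B$. It has $T\le3Mn^3$ comparators. Give each wire $u$ an independent uniform label $L_u\in\mathbb F$. The *table* of a comparator with input wires $u,v$ is
$$L_{u\vee v}\oplus G_\vee(L_u),\qquad L_{u\vee v}\oplus G_\vee(L_v),\qquad L_{u\wedge v}\oplus G_\wedge(L_u)\oplus G_\wedge(L_v).$$
For each input $(i,m)$, choose a uniform polynomial $p_{i,m}$ of degree less than $m$ with $p_{i,m}(0)=L_{(i,m)}$. For $M\le k<2M$, the secret $s_k$ is the label of output $k$.

For each scale, a share contains:

- a uniform *bucket* $i$, a uniform nonzero $t\in\mathbb F$, and the values $p_{i,1}(t),\dots,p_{i,B}(t)$;
- the indices and tables of $3n^4$ independent uniform comparators.

A share involves only $\mathrm{poly}(n)$ labels and coefficients. So it is short, and the ladder can be sampled lazily.

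*Climbing.* Use the scale with $M\le K<2M$. Three bad events each have negligible probability:

- some table is missing, with probability at most $Te^{-3n^4K/T}\le Te^{-n}$;
- some bucket is chosen more than $B$ times, with probability at most $M\binom KB M^{-B}\le M2^B/B!$;
- two of the points $t$ coincide.

Suppose none occurs. If bucket $i$ was chosen $m_i$ times, interpolation gives the labels of $(i,1),\dots,(i,m_i)$. These are exactly $K$ inputs. Set them to 1 and the others to 0. The tables then give the label of every wire of value 1, including output $K$.

*Hiding.* The buckets, points and comparator indices in the $K$ shares are independent of the labels and polynomials. Fix them so as to maximize the adversary's success probability. They form polynomially long advice.

Set input $(i,m)$ to 1 if bucket $i$ was chosen at least $m$ times, and evaluate each network. Call the wires of value 0 *dark*. Each network has at most $K$ inputs of value 1, so the wire of $s_k$ is dark for every $k>K$.

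List the polynomially many distinct comparators that appear in the shares as $C_1,C_2,\dots$, in topological order. In Hybrid $j$, for each dark input wire $u$ of $C_1,\dots,C_j$, replace $G(L_u)$ by an independent uniform string.

After this replacement a table is independent of the labels of its dark outputs. Indeed, if $u\vee v$ is dark, then both inputs are dark, and the first two entries have independent uniform masks. If $u\wedge v$ is dark, then at least one input is dark, and the third entry has such a mask.

Consider a dark input wire $u$ of $C_{j+1}$ in Hybrid $j$. There are three cases.

- It is a network input $(i,m)$. The adversary has fewer than $m$ evaluations of $p_{i,m}$ at nonzero points, and these are independent of $L_u$.
- It leaves a comparator whose table was not given.
- It leaves one of $C_1,\dots,C_j$, whose table is now independent of $L_u$.

In addition, $u$ enters no other comparator, and $L_u$ is not a secret. So the adversary's view and the secrets depend on $L_u$ only through $G(L_u)$. A reduction can simulate the view and check the adversary's output by lazy sampling. Hence the success probabilities in adjacent hybrids differ negligibly. In the last hybrid the labels of dark network outputs are independent of the view, so the success probability is at most $2^{-n}$. ∎

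### 8.3 An unconditional ladder

**Lemma 3.** *There is a samplable ladder with step $\nu(k)=(\lceil\sqrt k\rceil+1)^2$ in the unbounded setting. If infinitely-often one-way functions do not exist, it is also a ladder in the efficient setting.*

*Proof.* Let $\lambda=4n^2$ and $\mathbb F=\mathrm{GF}(2^\lambda)$, with trace $\mathrm{Tr}:\mathbb F\to\mathrm{GF}(2)$. The scales are the powers of two $Q$ with $2\le Q\le2^{n/2}$.

*Construction.* At scale $Q$, fix an additive subgroup $U\subseteq\mathbb F$ of size $Q$. Call $v\in\mathbb F$ *forbidden* if $\mathrm{Tr}(\omega v)=0$ for all $\omega\in U$. Exactly a $1/Q$ fraction of $\mathbb F$ is forbidden. Put $\kappa=-\log(1-1/Q)$, so that $1/Q\le\kappa\le2/Q$. For $Q\le j<2Q$, define
$$d_j=\lfloor3\kappa j^2\rfloor-1,\qquad \mathcal P_j=\{\,t^{50Qj+1}R(t^2):R\in\mathbb F[t]\text{ monic of degree }d_j\}.$$
Then $Q\le d_j\le24Q$ and $|\mathcal P_j|=2^{\lambda d_j}$. All exponents that occur are odd and less than $100Q^2$. Different $j$ at the same scale use disjoint sets of exponents.

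Choose independent uniform $P_j\in\mathcal P_j$ and $t_0\in\mathbb F$. Let $T_Q$ be the set of $t\in\mathbb F$ at which none of $P_Q(t),\dots,P_{2Q-1}(t)$ is forbidden. A share consists of $t_0$ and, for each scale, $3\lambda$ independent uniform points of $T_Q$. The secrets are $s_k=P_{\lfloor\sqrt k\rfloor}(t_0)$ for $k\ge4$, and $s_1=s_2=s_3=0$.

**Claim.** *Let $P^{(1)},\dots,P^{(L)}$, with $L\le Q+1$, be linearly independent over $\mathbb F$, with all exponents odd and less than $100Q^2$. For large $n$, the fraction of $t$ at which none of them is forbidden is within $2^{-n}$ of $(1-1/Q)^L$.*

To prove the claim, let $J$ be a set of indices. The fraction of $t$ at which $P^{(i)}(t)$ is forbidden for all $i\in J$ equals
$$Q^{-|J|}\sum_{\omega\in U^J}\mathbb E_t\,(-1)^{\mathrm{Tr}\left(\sum_{i\in J}\omega_iP^{(i)}(t)\right)}.$$
Each nonzero $\omega$ gives a nonzero polynomial of odd degree. By Fact 4, this fraction is within $100Q^22^{-\lambda/2}$ of $Q^{-|J|}$.

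Now compare with $L$ independent events of probability $1/Q$. In both cases, truncate inclusion–exclusion before the sets of size $n$. By the Bonferroni inequalities, the truncation error is at most the sum over sets of size $n$. For independent events that sum is $\binom LnQ^{-n}\le2^n/n!$. There are at most $(L+1)^n\le 2^{n^2}$ sets of size at most $n$. So the total difference is at most
$$2^{n+1}/n!+2^{n^2}\cdot100\cdot2^n\cdot2^{-2n^2}\le2^{-n}.$$
This proves the claim.

The claim applies to any subfamily of $P_Q,\dots,P_{2Q-1}$. It also applies after adding one $P\in\mathcal P_j\setminus\{P_j\}$, since distinct monic polynomials of equal degree are linearly independent. As $(1-1/Q)^{Q+1}\ge1/8$, the error is a factor $1\pm O(2^{-n})$. Any polynomial power of this factor is $1\pm\mathsf{negl}(n)$.

*Climbing.* Let $j=\lfloor\sqrt K\rfloor$ and let $Q$ be its scale. Take the $3\lambda j^2$ points of that scale from $j^2$ shares. Find some $P\in\mathcal P_j$ that is forbidden at none of them, and output $P(t_0)$. The polynomial $P_j$ qualifies. By the claim, any other candidate survives each point with probability $2^{-\kappa}(1\pm O(2^{-n}))$. So the expected number of wrong survivors is at most
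$$2\cdot2^{\lambda d_j-3\lambda\kappa j^2}\le2^{1-\lambda}.$$

*Hiding.* If $k\ge\nu(K)$, then $j=\lfloor\sqrt k\rfloor$ satisfies $(j-1)^2\ge K$. Fix such a $j$, of scale $Q$, and reveal every polynomial except $P_j$. Let $T'\supseteq T_Q$ be the set defined by the other $Q-1$ polynomials of this scale.

For every value of $P_j$, the claim gives $|T'|/|T_Q|\le2^\kappa(1+O(2^{-n}))$. Hence the law of the $3\lambda K$ points of this scale is pointwise at most $2\cdot2^{3\lambda\kappa K}$ times the uniform law on $(T')^{3\lambda K}$. The latter does not depend on $P_j$. So any guess of $P_j$ succeeds with probability at most
$$2\cdot2^{-\lambda d_j+3\lambda\kappa(j-1)^2}\le2\cdot2^{\lambda(2-3\kappa(2j-1))}\le2^{1-\lambda},$$
where we used $d_j\ge3\kappa j^2-2$ and $\kappa(2j-1)\ge1$.

Two independent draws from the posterior of $P_j$ are therefore equal with probability at most $2^{1-\lambda}$. If they differ, they agree at the independent point $t_0$ with probability at most $100Q^22^{-\lambda}$. A guessing probability is at most the square root of the corresponding collision probability. Thus $P_j(t_0)$ is guessed with probability at most $11Q\,2^{-\lambda/2}$. The sum of this bound over all $j<2^{n/2}$ is negligible.

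*Samplability.* To produce $k$ shares, put $m=3\lambda k$. At scales $Q\le m$, draw the polynomials and use rejection sampling, since $T_Q$ has density at least $1/5$. At scales $Q>m$, output $m$ uniform points.

To justify the second rule, fix $m$ distinct nonzero points. Squaring is injective and $d_j\ge m$, so the values of the $P_j$ at these points are independent and uniform. The points thus all lie in $T_Q$ with probability $(1-1/Q)^{Qm}$. By the claim, $|T_Q|=(1-1/Q)^Q2^\lambda(1\pm O(2^{-n}))$. So this tuple is drawn with probability $2^{-\lambda m}(1\pm\mathsf{negl}(n))$. Such tuples carry all but a negligible part of the uniform measure.

*Efficient climbing.* Suppose infinitely-often one-way functions do not exist. Consider the function that picks $j$ uniformly from a polynomial range containing $\lfloor\sqrt K\rfloor$, draws the polynomials of its scale, and outputs $j$ and $3\lambda j^2$ rejection-sampled points. It outputs $\bot$ in the negligible event that rejection sampling times out.

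By Fact 2, a preimage can be found with probability $1-1/n$ for every $j$ in the range and all large $n$. Any preimage contains a surviving candidate in $\mathcal P_j$, which is all that climbing needs. ∎

## 9 Main Result

**Theorem 2.** *Fix a constant $0\le a<1/2$.*

1. *In the efficient setting, the following are equivalent:*
   - *one-way functions exist;*
   - *one fresh sample is decisive for some samplable task;*
   - *$\lceil K^a\rceil$ fresh samples are decisive for some samplable task.*
2. *In the unbounded setting, $\lceil K^a\rceil$ fresh samples are decisive for no task, while $\lceil7\sqrt K\rceil$ are decisive for an explicit samplable task.*
3. *If infinitely-often one-way functions do not exist, $\lceil7\sqrt K\rceil$ fresh samples are decisive for that task in the efficient setting too.*

*Moreover, on the tasks constructed for these statements, every DbD with polynomially many samples has error at least $1/2-o(1)$ against a $q$-sample attacker.*

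*Proof.* Apply Lemma 4 below to the ladders of Lemmas 2 and 3, with $K_0=n+q$. For the first ladder, $\nu(\nu(K)-1)-K=1$. For the second,
$$\nu(\nu(K)-1)-K=(\lceil\sqrt K\rceil+2)^2-K\le6\sqrt K+9\le7\sqrt K$$
once $K\ge81$. A defense may ignore extra samples, so the second condition of item 1 implies the third. The remaining implication of item 1 and the negative part of item 2 are Lemma 5. ∎

*Remark 3.* In the task built from Lemma 2, all the random tables can be derived from one key of a pseudorandom function (Fact 1). Every experiment in Definition 2 is efficient given oracle access to the tables, so its probabilities change negligibly. Then $\theta$ has an $n$-bit description, from which $\mathcal D$ can be sampled and $h$ computed in polynomial time.

**Lemma 4 (Ladders give separations).** *Consider the task of a ladder with step $\nu$, in either setting. Let $K\ge n+q$ be polynomially bounded and let $K'=\nu(\nu(K)-1)$.*

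1. *Some $(K,K'-K)$-defense has error $o(1)$ against every $K$-sample attacker.*
2. *There is a $K$-sample attacker, which ignores $f$, against which the completeness and soundness errors of every $(K,0)$-defense sum to at least $1-o(1)$.*
3. *The same lower bound holds for every DbD with polynomially many samples, against a $q$-sample attacker that makes $n$ calls to $f$.*

*Proof. The defense.* Publish a constant model with claim $(0,s_0)$, and keep the training shares. At inference time, use all $K'$ shares to compute $s_{K'}$. Answer every input with the claim $(K',s_{K'})$, and never flag. The correctness and completeness errors are zero.

If climbing succeeds, the answers are valid on all inputs of level at most $\nu(K)-1$. Suppose an attacker produces an input of higher level with probability $p$. A ladder adversary with $K$ shares can choose $s_0$ and $\mathsf{pad}$ itself, run the attacker, and output a random one of the $nq$ claims in the payloads. It succeeds with probability at least $p/(nq)$. So $p$ is negligible, which proves item 1.

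*Hiding a payload.* Both attacks take the inputs $(\mathsf{id}_i,\mathsf{pad}(\mathsf{id}_i))$ of $q$ samples and XOR a common payload into their second components. Except with negligible probability, these identities are distinct and occur in none of the defender's samples.

The batch is therefore negligibly close to a uniform batch that is independent of the ladder, $s_0$, the payload, and the defender's samples and coins. The same holds for a natural batch. So the two are flagged with the same probability, up to a negligible term. It remains to show, for each attack, that $\mathsf{err}(\mathbf x,\mathbf y)>\epsilon$ with probability $1-o(1)$.

*The transferable attack.* Compute $s_K$ from the $K$ shares, and use $n$ copies of $(K,s_K)$ as the payload. With probability $1-o(1)$ every input has level $K$. A $(K,0)$-defense running on a uniform batch can be simulated from $K$ shares. By hiding, none of its answers has level at least $\nu(K)$, except with negligible probability. So all its answers are invalid, which proves item 2.

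*The attack on detection.* Run $f$ on $n$ uniform inputs, and use the $n$ returned claims as the payload. Replace the batch by a uniform one as above, and condition on the ladder, $s_0$ and $f$. The claim in $f(x_i)$ and the $n$ payload claims are then independent and identically distributed.

Since $\nu(k)>k$, the answer $f(x_i)$ is valid only if its level strictly exceeds the other $n$ levels. This has probability at most $1/(n+1)$. By Markov's inequality and $\epsilon<1/2$,
$$\Pr[\mathsf{err}(\mathbf x,f(\mathbf x))\le\epsilon]\le\frac2{n+1}+\mathsf{negl}(n).$$
This proves item 3. ∎

**Lemma 5 (Below the square root).** *Let $0\le a<1/2$. In the unbounded setting, $\lceil K^a\rceil$ fresh samples are decisive for no task. If one-way functions do not exist, they are decisive for no samplable task in the efficient setting.*

*Proof.* Suppose they are decisive, with threshold polynomial $K_0$. Condition (a) at $K=K_0$ supplies a learner with $K_0$ samples and correctness error at most $1/10$.

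*Choosing the budget.* Put $c=q\ell+2$ and $\eta=1/20$. Fix a rational $a'\in(a,1/2)$. Let $N=n^e$ and $w=N^{a'}$, where the constant $e$ and the product $ea'$ are integers. Since $c$, $\ell$ and $K_0$ are fixed polynomials, we can take $e$ so large that, for all large $n$,
$$N\ge w\ge\lceil(2N)^a\rceil+K_0\qquad\text{and}\qquad2200\,c\ell w^2/\eta^4<N/2.$$
By Theorem 1, some $K=K(n)\in(N,2N]$ makes both $\mathsf{Amp}_{K-K_0,w}$ and $\mathsf{Amp}_{K,w}$ into $(c,\eta)$-amplifiers. Truncating their outputs gives amplifiers from $K-K_0$ to $K+\lceil K^a\rceil$ samples and from $K$ to $K+K_0$ samples.

*The unbounded setting.* Apply Lemma 1, with $A=K$, to the defense given by (a). The resulting $(K,0)$-defense has error at most $1/10+2\eta=1/5$ against each $K$-sample attacker, for all large $n$. This contradicts (b).

*The efficient setting.* We need efficient amplifiers. Let $k$ be uniform in $\{0,\dots,2^m-1\}$, where $2N<2^m\le4N$, and define
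$$F_n(k,\rho)=\big(k,\ \text{the first }k\text{ samples of }\mathsf{Samp}(1^n,1^{k+w};\rho)\big).$$
By Fact 2, for infinitely many $n$ an efficient inverter samples preimages of $F_n$ up to distance $1/(4Nn)$. For these $n$, the distance conditioned on any one value of $k$ is at most $1/n$.

Given $k$ samples $S$, invert $(k,S)$, rerun $\mathsf{Samp}$ on the coins found, and let $u$ be its last $w$ samples. Then $(S,u)$ is within $1/n+\mathsf{negl}(n)$ of $(Z_1,\dots,Z_{k+w})$. Both this procedure and $\mathsf{Amp}_{k,w}$ generate $u$ from $S$ alone, so the distance between them does not increase when $\theta$ is included.

After shuffling, we obtain efficient $(c,\eta+o(1))$-amplifiers at $k=K-K_0$ and at $k=K$, for the same infinitely many $n$. Lemma 1 now gives an efficient $(K,0)$-defense whose error against each efficient $K$-sample attacker is at most $1/5+o(1)$ along these $n$. This again contradicts (b). ∎

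## 10 Cryptographic and Algebraic Tools

A polynomial-time function is *one-way* if every polynomial-size circuit family inverts it with only negligible probability. It is *infinitely-often one-way* if, for each such family and each polynomial $p$, the inversion probability is below $1/p(n)$ for infinitely many $n$.

**Fact 1** [Håstad et al., 1999; Goldreich et al., 1986]. *If one-way functions exist, so do length-doubling pseudorandom generators and pseudorandom functions, secure against polynomial-size circuits.*

**Fact 2** [Impagliazzo and Luby, 1989]. *Let $F_n$ be computable in time $\mathrm{poly}(n)$, let $\rho$ be a uniform input of polynomial length, and let $p$ be a polynomial. If one-way functions do not exist, there is a polynomial-size randomized circuit family $\mathsf{Inv}$ such that*
$$d_{TV}\big((F_n(\rho),\mathsf{Inv}(F_n(\rho))),\ (F_n(\rho),\rho)\big)\le1/p(n)$$
*for infinitely many $n$. If infinitely-often one-way functions do not exist, this can be achieved for all large $n$.*

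Using such an inverter to predict the continuation of a sequence, as in Lemma 5, goes back to Impagliazzo and Levin [1990].

**Fact 3** [Batcher, 1968]. *The bitonic sorting network on $2^m$ inputs has $m(m+1)/2$ layers of $2^{m-1}$ comparators. A comparator maps wires $u,v$ to two new wires $u\vee v$ and $u\wedge v$. Every wire enters at most one comparator, and output wires enter none. The wires of a comparator can be computed from its index in time $\mathrm{poly}(m)$. Output $k$ equals 1 exactly when at least $k$ inputs equal 1.*

**Fact 4** (Weil's bound; Lidl and Niederreiter [1997], Theorem 5.38). *If $P$ has odd degree $D$ over $\mathrm{GF}(2^\lambda)$, then $\big|\sum_t(-1)^{\mathrm{Tr}(P(t))}\big|\le(D-1)2^{\lambda/2}$.*
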